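\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\la}{\lambda}
\newcommand{\wt}{\widetilde}

\title{Log-optimal deterministic strategies with bounded downside risk:\\
a short proof of a theorem of Kl\"uppelberg and Pergamenchtchikov}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider consumption and investment with logarithmic utility in a
Black-Scholes market, over deterministic strategies whose Value-at-Risk or
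Expected Shortfall respects a given bound at all times. Kl\"uppelberg and
Pergamenchtchikov solved both problems for a non-zero market price of risk
and a sufficiently small quantile level. We give one short proof of their two
main theorems, under a weaker condition on that level. It uses a single
Lagrange multiplier for consumption and investment together, and it replaces
their final maximization by one monotone scalar equation.
\end{abstract}

\section{Introduction}

How to divide wealth between consumption and investment in continuous time is
a classical question, which goes back to Merton \cite{Me}. For logarithmic
utility and no constraints the answer is explicit; see Karatzas and Shreve
\cite{KaSh}. An investor under supervision, however, must also respect limits
on downside risk. These are usually expressed through the
\emph{Value-at-Risk} (VaR) or the \emph{Expected Shortfall} (ES).

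Limits imposed at maturity were studied by Basak and Shapiro \cite{BaSh} and
by Emmer, Kl\"uppelberg and Korn \cite{EKK}. Kl\"uppelberg and
Pergamenchtchikov imposed them at every time in $[0,T]$, for deterministic
strategies, with power utility in \cite{KPpow} and logarithmic utility in
\cite{KP}. The power utility problem was taken up for random strategies by
Chouaf and Pergamenchtchikov \cite{ChPe}, and for markets with jumps by
Nguyen \cite{Ng}.

Our aim is a simpler proof of the main results of \cite{KP}, which are
Theorem~3.4 (VaR) and Theorem~3.11 (ES). The only earlier proof we know is the
original one, and it optimizes in stages. Consumption is optimized for a fixed
total, by the calculus of variations and two approximation arguments.
Investment is optimized at a fixed level of risk, by Lagrange's method. The
dependence on that level is controlled by differentiating implicitly defined
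functions, and the best total consumption is left as an argmax. The
investment analysis is done once for VaR and again for ES.

Here one multiplier $\la$ is attached to the whole terminal risk, consumption
included. The Lagrangian is then a sum of two terms. One is maximized by means
of $\ln z\le z-1$, the other by convexity and the Cauchy-Schwarz inequality.
The second estimate, written for two values of $\la$, also yields all the
continuity and monotonicity that we need. So there is no variational calculus,
no approximation and no implicit differentiation. Both risk measures are
covered at once, because they enter only through a convex function of one
variable.

Let $\theta$ be the market price of risk, $q_\alpha$ the normal
$\alpha$-quantile, $\omega(t)=T-t+1$, and $\|\cdot\|_T$ the norm of
$L^2[0,T]$. We assume $0<2\|\omega\theta\|_T\le|q_\alpha|$, which follows from
the assumption $0<2(T+1)\|\theta\|_T\le|q_\alpha|$ of \cite{KP}. The solution
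can then be described as follows. \emph{The best deterministic strategy
consumes at the rate $1/(\omega(t)+\la^*)$ and scales the unconstrained
portfolio by the weight \eqref{tau} with the same parameter $\la^*$. This
parameter is the smallest one for which the risk bound holds at time $T$.}

Several ingredients are borrowed. From \cite{KP} we take the form of the
weight, and the plan of solving with the terminal bound and checking earlier
times afterwards. Lemma~\ref{Le.time} is their check, in integrated and
slightly sharpened form. The sufficiency of a multiplier is classical (Everett
\cite{Ev}); for a recent use of Lagrangian duality under ES constraints see
Hu, Pesenti and Shi \cite{HPS}. The budget identity in Lemma~\ref{Le.cons} is
combined with H\"older's inequality in \cite[Section~5.1]{Ng}, which follows
\cite{KPpow}, and bounding a utility by its tangent is familiar from the
martingale method \cite{KaSh}. Adding two optimality inequalities is a
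standard device of convex analysis, used for instance for proximal maps
(Moreau \cite{Mo}).

Section~\ref{sec:2} sets up the model. Section~\ref{sec:3} introduces the
constraints and states the theorem, which is proved in Section~\ref{sec:4}.
The Appendix contains the proofs of the three lemmas of Section~\ref{sec:3}.
No result of the papers cited above is used in the proofs.

\section{Formulating the problem}\label{sec:2}

We use the model of \cite{KP}. A bond with interest rate $r_t$ and $d$ stocks
with drift vector $\mu_t$ and invertible volatility matrix $\sigma_t$ are
traded on $[0,T]$. The coefficients are deterministic and c\`adl\`ag, and the
stocks are driven by a standard $d$-dimensional Brownian motion $W$. A prime
denotes transposition and a dot denotes a derivative. We write
\[
(y,z)_t=\int_0^t y_s'z_s\dd s,\qquad \|y\|_t=(y,y)_t^{1/2},\qquad
\omega(t)=T-t+1\ge1 .
\]
The market price of risk $\theta_t=\sigma_t^{-1}(\mu_t-r_t(1,\dots,1)')$ is
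assumed to satisfy $\|\theta\|_T<\infty$.

Let $\pi_t$ be the vector of fractions of wealth held in the stocks, let
$y_t=\sigma_t'\pi_t$, and let $v_t\ge0$ be the consumption rate per unit of
wealth. The class $\cU$ of \emph{controls} consists of all deterministic
measurable $\nu=(y,v)$ with
\[
\int_0^T\big(|y_t|^2+v_t+|\ln v_t|\big)\dd t<\infty .
\]
Controls that agree almost everywhere are identified. The wealth solves
\begin{equation}\label{sde}
\mathrm{d}X_t^\nu=X_t^\nu(r_t-v_t+y_t'\theta_t)\dd t+X_t^\nu y_t'\dd W_t,
\qquad X_0^\nu=x>0 .
\end{equation}
With $R_t=\int_0^tr_s\dd s$ and $V_t=\int_0^tv_s\dd s$, It\^o's formula gives
\begin{equation}\label{wealth}
X_t^\nu=x\,\cE_t(y)\,e^{R_t-V_t+(y,\theta)_t},\qquad
\cE_t(y)=\exp\Big(\int_0^ty_s'\dd W_s-\tfrac12\|y\|_t^2\Big).
\end{equation}
The cost function to be maximized is
\[
J(x,\nu)=\E\Big(\int_0^T\ln(v_tX_t^\nu)\dd t+\ln X_T^\nu\Big).
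\]
By \eqref{wealth} and Fubini's theorem,
\begin{equation}\label{J}
J(x,\nu)=(T+1)\ln x+\int_0^T\omega(t)r_t\dd t+I(v)+H(y),
\end{equation}
where
\[
I(v)=\int_0^T\ln\big(v_te^{-V_t}\big)\dd t-V_T,\qquad
H(y)=\int_0^T\omega(t)\big(y_t'\theta_t-\tfrac12|y_t|^2\big)\dd t .
\]

\section{Optimization with constraints: main results}\label{sec:3}

\subsection{Value-at-Risk and Expected Shortfall constraints}

Fix $0<\alpha<1/2$ and put $q=|q_\alpha|$, where $q_\alpha$ is the
$\alpha$-quantile of the standard normal law. As in \cite{EKK,KP}, losses are
measured against the pure bond investment.

\begin{definition}
Let $Q_t$ be the $\alpha$-quantile of $X_t^\nu$. Then
\[
\mathrm{VaR}_t(\nu)=xe^{R_t}-Q_t,\qquad
\mathrm{ES}_t(\nu)=xe^{R_t}-\E(X_t^\nu\mid X_t^\nu\le Q_t).
\]
\end{definition}

Let $\mathrm{Risk}$ stand for either VaR or ES. For $0<\zeta<1$ the problem is
\begin{equation}\label{problem}
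\max_{\nu\in\cU}J(x,\nu)\quad\text{subject to}\quad
\mathrm{Risk}_t(\nu)\le\zeta xe^{R_t}\ \text{ for all }0\le t\le T .
\end{equation}
To treat the two cases together, define for $u\ge0$
\[
p(u)=\begin{cases}qu+u^2/2&\text{for VaR},\\[1mm]
-\ln F_\alpha(q+u)&\text{for ES},\end{cases}
\qquad\text{where}\quad
F_\alpha(z)=\frac{\int_z^\infty e^{-s^2/2}\dd s}{\int_q^\infty e^{-s^2/2}\dd s},
\]
and set
\[
K_t(y)=p(\|y\|_t)-(y,\theta)_t,\qquad L_t(\nu)=V_t+K_t(y),\qquad
c=-\ln(1-\zeta)>0 .
\]

\begin{lemma}\label{Le.p}
The constraint in \eqref{problem} holds if and only if $L_t(\nu)\le c$ for all
$0\le t\le T$. The function $p$ is convex and continuously differentiable,
with $p(0)=0$ and $\dot p(u)\ge q+u$.
\end{lemma}

Nothing else about the risk measures will be used.

\subsection{The optimal strategy}

From now on $q>\|\theta\|_T>0$. For $u,\la\ge0$ let
\[
G(u,\la)=\int_0^T\Big(\frac{\omega(t)+\la}{u\,\omega(t)+\la\dot p(u)}\Big)^2
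|\theta_t|^2\dd t,\qquad
\rho(\la)=\inf\{u\ge0: G(u,\la)\le1\},
\]
with $G(0,0)=\infty$. Put $k_0=\dot p(0)^2-\|\theta\|_T^2>0$,
$k_1=\|\sqrt\omega\,\theta\|_T^2$, $k_2=\|\omega\theta\|_T^2$ and
\[
\la_{\max}=\frac{k_1+\sqrt{k_1^2+k_0k_2}}{k_0}.
\]

\begin{lemma}\label{Le.rho}
For every $\la\ge0$, $\rho(\la)$ is finite and $G(\rho(\la),\la)\le1$, with
equality if $\rho(\la)>0$. Moreover, $\rho(\la)=0$ if and only if
$\la\ge\la_{\max}$.
\end{lemma}

For $\la\ge0$ define the weight
\begin{equation}\label{tau}
\tau_\la(t)=\frac{\rho(\la)(\omega(t)+\la)}
{\rho(\la)\,\omega(t)+\la\dot p(\rho(\la))}\in[0,1]
\end{equation}
and the control $\nu^\la=(y^\la,v^\la)\in\cU$ by
\[
y_t^\la=\tau_\la(t)\theta_t,\qquad v_t^\la=\frac1{\omega(t)+\la}.
\]
In particular, $\nu^0=(\theta,1/\omega)$ is the classical unconstrained
optimum. Let
\[
\Phi(\la)=K_T(y^\la),\qquad
\ell(\la)=L_T(\nu^\la)=\Phi(\la)+\ln\frac{T+1+\la}{1+\la}.
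\]

\begin{lemma}\label{Le.Phi}
The function $\Phi$ is continuous on $[0,\infty)$, strictly decreasing on
$[0,\la_{\max}]$, and zero on $[\la_{\max},\infty)$.
\end{lemma}

Thus $\ell$ is continuous and decreases strictly to $0$. We may therefore set
\begin{equation}\label{lastar}
\la^*=\min\{\la\ge0:\ell(\la)\le c\},\qquad \gamma=\frac{T}{T+1+\la^*}.
\end{equation}
Either $\la^*=0$, or $\la^*$ is the unique root of $\ell(\la)=c$.

To state the solution also in the form of \cite{KP}, consider the condition
\begin{equation}\label{zeta}
0<\zeta<1-e^{-\Phi(0)},\qquad\text{where}\quad
\Phi(0)=p(\|\theta\|_T)-\|\theta\|_T^2 .
\end{equation}
It says that $c<\Phi(0)$. Let $\Phi^{-1}:[0,\Phi(0)]\to[0,\la_{\max}]$ be the
inverse provided by Lemma~\ref{Le.Phi}. Under \eqref{zeta} we can define, for
$0\le\kappa\le\zeta$,
\[
\phi(\kappa)=\Phi^{-1}\Big(\ln\frac{1-\kappa}{1-\zeta}\Big),\qquad
\wt y_t^{\,\kappa}=\tau_{\phi(\kappa)}(t)\theta_t,\qquad
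\wt v_t^{\,\kappa}=\frac{\kappa}{T-\kappa t},
\]
and, with $\Gamma(0)=-\infty$,
\[
\Gamma(\kappa)=\ln(1-\kappa)+T\ln\kappa+H(\wt y^{\,\kappa}),\qquad
A(x)=(T+1)\ln x+\int_0^T\omega(t)r_t\dd t-T\ln T .
\]

\begin{theorem}\label{Th.main}
Let the risk measure be VaR or ES, let $0<\zeta<1$, and assume that
\begin{equation}\label{hyp}
0<2\|\omega\theta\|_T\le|q_\alpha| .
\end{equation}
\begin{enumerate}
\item[\rm(i)] Problem \eqref{problem} has the unique solution
$\nu^*=(y^*,v^*)$ given by
\[
y_t^*=\tau_{\la^*}(t)\theta_t,\qquad v_t^*=\frac1{\omega(t)+\la^*}.
\]
The optimal wealth process, which solves \eqref{sde} with $\nu=\nu^*$, is
\begin{equation}\label{Xstar}
X_t^*=x\,\cE_t(y^*)\,\frac{T-\gamma t}{T}\,e^{R_t+(y^*,\theta)_t}.
\end{equation}
\item[\rm(ii)] If \eqref{zeta} also holds, then $\gamma$ is the unique
maximizer of $\Gamma$ on $[0,\zeta]$, and
\[
y^*=\wt y^{\,\gamma},\qquad v^*=\wt v^{\,\gamma},\qquad
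J(x,\nu^*)=A(x)+\Gamma(\gamma).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
This contains Theorems~3.4 and~3.11 of \cite{KP}. For VaR we have
$\dot p(u)=u+q$, and $G,\rho,\tau,\Phi,\phi,\Gamma$ are the functions with
these names in \cite{KP}. For ES we have $\dot p(u)=u+\iota_\alpha(u)$ in
their notation, and we obtain their
$G_1,\rho_1,\varsigma,\Phi_1,\phi_1,\Gamma_1$. Condition \eqref{zeta} is their
(3.8), respectively (3.29). Since $\omega\le T+1$, their assumption
$0<2(T+1)\|\theta\|_T\le|q_\alpha|$ implies \eqref{hyp}. Their further
assumption $|q_\alpha|\ge1$ for ES is not needed. Formula \eqref{Xstar}
corrects a misprint: the wealth formulas in \cite{KP} contain both
$(T-\gamma t)/T$ and $e^{-V_t}$, which are the same factor written twice.
\end{remark}

The two marginal cases can be read off from \eqref{lastar}.

\begin{corollary}\label{Co}
Assume \eqref{hyp}. The optimal control is the unconstrained one if and only
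if $\zeta\ge1-e^{-\Phi(0)}/(T+1)$. It is riskless, that is $y^*=0$, if and
only if $\zeta\le T/(T+1+\la_{\max})$.
\end{corollary}

\subsection{Conclusion}

Under \eqref{hyp}, the risk level $\zeta$ acts on the optimal deterministic
strategy only through the number $\la^*$. The investor consumes at the rate of
an unconstrained investor with the longer horizon $T+\la^*$, and reduces the
fractions held in stocks by the factor $\tau_{\la^*}$.

\section{Auxiliary results and proofs}\label{sec:4}

By \eqref{J}, the Lagrangian $J(x,\nu)-\la L_T(\nu)$ is, up to a constant,
the sum of
\[
I(v)-\la V_T\qquad\text{and}\qquad \Psi_\la(y):=H(y)-\la K_T(y).
\]
We maximize these two terms for a fixed $\la\ge0$.

\begin{lemma}\label{Le.cons}
The rate $v^\la$ is the unique maximizer of $I(v)-\la V_T$.
\end{lemma}

\begin{proof}
Put $N=T+1+\la$. Since $V$ is absolutely continuous, every rate $v$ satisfies
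the budget identity $\int_0^Tv_te^{-V_t}\dd t+e^{-V_T}=1$. Hence
$\ln z\le z-1$ gives
\[
\int_0^T\ln\big(Nv_te^{-V_t}\big)\dd t+(1+\la)\ln\frac{Ne^{-V_T}}{1+\la}
\le N-T-(1+\la)=0 .
\]
The left side is $I(v)-\la V_T$ plus a constant. Equality holds if and only if
$v_te^{-V_t}=1/N$ almost everywhere and $e^{-V_T}=(1+\la)/N$. This means
$e^{-V_t}=1-t/N$ for all $t$, that is, $v=v^\la$.
\end{proof}

\begin{lemma}\label{Le.inv}
For every square integrable $y$,
\[
\Psi_\la(y)\le\Psi_\la(y^\la)-\tfrac12\|y-y^\la\|_T^2 .
\]
\end{lemma}

\begin{proof}
Write $\rho=\rho(\la)$ and
$g=(\omega+\la)\theta/(\rho\,\omega+\la\dot p(\rho))$. Then
\begin{equation}\label{foc}
y^\la=\rho g,\qquad (\omega+\la)\theta-\omega y^\la=\la\dot p(\rho)\,g .
\end{equation}
By Lemma~\ref{Le.rho}, $\|g\|_T^2=G(\rho,\la)\le1$, with equality if $\rho>0$.
So, whether or not $\rho$ vanishes,
\begin{equation}\label{norm}
\|y^\la\|_T=(g,y^\la)_T=\rho .
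\end{equation}
Let $h=y-y^\la$. Convexity of $p$ and the Cauchy-Schwarz inequality give
\[
p(\|y\|_T)-p(\rho)\ge\dot p(\rho)\big(\|y\|_T-\rho\big)
\ge\dot p(\rho)\,(g,h)_T .
\]
Expanding the quadratic part of $\Psi_\la$ and using \eqref{foc}, we get
\[
\Psi_\la(y)-\Psi_\la(y^\la)
=\la\dot p(\rho)(g,h)_T-\tfrac12\|\sqrt\omega\,h\|_T^2
-\la\big(p(\|y\|_T)-p(\rho)\big)\le-\tfrac12\|h\|_T^2 .\qedhere
\]
\end{proof}

Next we show that for $\nu^\la$ the risk bound is tightest at maturity. Only
this step needs \eqref{hyp} rather than its consequence $q>\|\theta\|_T>0$.

\begin{lemma}\label{Le.time}
Under \eqref{hyp}, $L_t(\nu^\la)\le L_T(\nu^\la)$ for all $0\le t\le T$.
\end{lemma}

\begin{proof}
Since $V$ increases, it suffices to show $K_t(y^\la)\le K_T(y^\la)$. This is
trivial if $\rho=\rho(\la)$ is zero, so let $\rho>0$. From \eqref{tau},
$\dot p(\rho)\ge\rho$ and $\omega(s)\ge\omega(T)=1$ we have
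\[
\tau_\la(T)\le\tau_\la(s)\le\omega(s)\tau_\la(T),\qquad 0\le s\le T.
\]
By \eqref{norm} and \eqref{hyp} it follows that
$\rho\le\tau_\la(T)\|\omega\theta\|_T\le q\tau_\la(s)/2$ for all $s$. With
$u=\|y^\la\|_t\le\rho$ we obtain
\[
\int_t^T\tau_\la(s)|\theta_s|^2\dd s
\le\frac q{2\rho}\int_t^T\tau_\la^2(s)|\theta_s|^2\dd s
=\frac{q(\rho^2-u^2)}{2\rho}\le q(\rho-u)\le p(\rho)-p(u),
\]
which is the required inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th.main}]
(i) Let $\nu^*=\nu^{\la^*}$. It satisfies the constraint, because
$L_t(\nu^*)\le\ell(\la^*)\le c$ by Lemma~\ref{Le.time}. Take any
$\nu\in\cU$ with $\nu\ne\nu^*$ and $L_T(\nu)\le c$. By Lemmas~\ref{Le.cons}
and~\ref{Le.inv}, $\nu^*$ is the unique maximizer of $J-\la^*L_T$. Therefore
\begin{equation}\label{opt}
J(x,\nu)-J(x,\nu^*)<\la^*\big(L_T(\nu)-L_T(\nu^*)\big)
\le\la^*\big(c-\ell(\la^*)\big)=0 .
\end{equation}
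So $\nu^*$ is the unique solution. Finally, $v_t^*=\gamma/(T-\gamma t)$ gives
$e^{-V_t^*}=(T-\gamma t)/T$, and \eqref{wealth} becomes \eqref{Xstar}.

(ii) For $0<\kappa\le\zeta$ let
$\wt\nu^{\,\kappa}=(\wt y^{\,\kappa},\wt v^{\,\kappa})$. This control has
$v_te^{-V_t}=\kappa/T$ and $e^{-V_T}=1-\kappa$. By \eqref{J} and the
definition of $\phi$,
\begin{equation}\label{family}
J(x,\wt\nu^{\,\kappa})=A(x)+\Gamma(\kappa),\qquad L_T(\wt\nu^{\,\kappa})=c .
\end{equation}
Under \eqref{zeta} we have $\ell(0)>\Phi(0)>c$. Hence $\ell(\la^*)=c$, which
reads
\[
\Phi(\la^*)=\ln\frac{1-\gamma}{1-\zeta}.
\]
By Lemma~\ref{Le.Phi}, $\gamma\le\zeta$ and
$\phi(\gamma)=\min(\la^*,\la_{\max})$. As $y^\la=0$ for all
$\la\ge\la_{\max}$, this shows that $\wt\nu^{\,\gamma}=\nu^*$. Now \eqref{opt}
and \eqref{family} give $\Gamma(\kappa)<\Gamma(\gamma)$ for $\kappa\ne\gamma$,
and $J(x,\nu^*)=A(x)+\Gamma(\gamma)$.
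\end{proof}

\begin{proof}[Proof of Corollary~\ref{Co}]
We have $\nu^*=\nu^0$ exactly when $\la^*=0$, that is, when $\ell(0)\le c$. By
\eqref{norm} and Lemma~\ref{Le.rho}, $y^*=0$ exactly when
$\la^*\ge\la_{\max}$, that is, when $\ell(\la_{\max})\ge c$. Since
$\Phi(\la_{\max})=0$, these are the stated conditions on $\zeta$.
\end{proof}

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{Le.p}]
Let $u=\|y\|_t$ and let $Z$ be standard normal. Then $\cE_t(y)$ has the law of
$e^{uZ-u^2/2}$. For $u>0$ its $\alpha$-quantile is $e^{-qu-u^2/2}$, and its
conditional mean below that quantile is
\[
\E\big(e^{uZ-u^2/2}\mid Z\le-q\big)
=\frac{\mathbf P(Z\le-q-u)}{\mathbf P(Z\le-q)}=F_\alpha(q+u).
\]
For $u=0$ both quantities equal $1$. By \eqref{wealth},
$\mathrm{Risk}_t(\nu)=xe^{R_t}(1-e^{-L_t(\nu)})$ in both cases, which proves
the first claim. The properties of $p$ are evident for VaR. For ES, $p$ is
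smooth, $p(0)=0$, and with $z=q+u$,
\[
\frac1{\dot p(u)}=e^{z^2/2}\int_z^\infty e^{-s^2/2}\dd s
=\int_0^\infty e^{-zs-s^2/2}\dd s .
\]
The last integral decreases in $z$ and is at most $1/z$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{Le.rho}]
For $\la=0$ we have $G(u,0)=\|\theta\|_T^2/u^2$, so
$\rho(0)=\|\theta\|_T>0$. For $\la>0$ the function $G(\cdot,\la)$ is
continuous on $[0,\infty)$, and it is at most $\|\theta\|_T^2/u^2$ because
$\dot p(u)\ge u$. Hence the infimum defining $\rho(\la)$ is finite and
attained, and $G=1$ there if it is positive. Finally, $G(0,\la)\le1$ means
$k_2+2k_1\la\le k_0\la^2$, that is, $\la\ge\la_{\max}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{Le.Phi}]
We use Lemma~\ref{Le.inv}, whose proof relied only on Lemmas~\ref{Le.p}
and~\ref{Le.rho}. Let $0\le\la<\eta$. Apply that lemma to $\Psi_\la(y^\eta)$
and to $\Psi_\eta(y^\la)$, and add. The terms with $H$ cancel, leaving
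\begin{equation}\label{mono}
\|y^\la-y^\eta\|_T^2\le(\eta-\la)\big(\Phi(\la)-\Phi(\eta)\big).
\end{equation}
Since $0\le\tau_\la\le1$, the function $\Phi$ is bounded. So \eqref{mono}
shows that $\la\mapsto y^\la$ is continuous in $L^2$, and hence
$\Phi(\la)=K_T(y^\la)$ is continuous. For $\la\ge\la_{\max}$ we have $y^\la=0$
and $\Phi(\la)=0$.

Now let $\la<\la_{\max}$ and suppose that $y^\la=y^\eta$. By \eqref{norm},
the two parameters then have the same $\rho>0$ and the same unit vector
$g=y^\la/\rho$. Subtracting the second identity in \eqref{foc} for $\la$ from
that for $\eta$ gives $\theta=\dot p(\rho)g$. Thus
$\|\theta\|_T=\dot p(\rho)\ge q$, a contradiction. So $y^\la\ne y^\eta$, and
\eqref{mono} gives $\Phi(\la)>\Phi(\eta)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BaSh} S.~Basak and A.~Shapiro, Value-at-Risk-based risk management:
optimal policies and asset prices, \emph{Rev. Financ. Stud.} 14 (2001),
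371--405.

\bibitem{ChPe} B.~Chouaf and S.~Pergamenchtchikov, Optimal investment with
bounded VaR for power utility functions, arXiv:1002.3681 (2010).

\bibitem{EKK} S.~Emmer, C.~Kl\"uppelberg and R.~Korn, Optimal portfolios with
bounded Capital at Risk, \emph{Math. Finance} 11 (2001), 365--384.

\bibitem{Ev} H.~Everett III, Generalized Lagrange multiplier method for
solving problems of optimum allocation of resources, \emph{Oper. Res.} 11
(1963), 399--417.

\bibitem{HPS} A.~Hu, S.~M.~Pesenti and X.~Shi, Dynamic portfolio optimization
under CVaR constraints, arXiv:2608.20179 (2026).

\bibitem{KaSh} I.~Karatzas and S.~E.~Shreve, \emph{Methods of Mathematical
Finance}, Springer, New York, 1998.

\bibitem{KP} C.~Kl\"uppelberg and S.~Pergamenchtchikov, Optimal consumption
and investment with bounded downside risk measures for logarithmic utility
functions, arXiv:1002.2486 (2010). Theorem and equation numbers refer to this
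version.

\bibitem{KPpow} C.~Kl\"uppelberg and S.~Pergamenchtchikov, Optimal consumption
and investment with bounded downside risk for power utility functions, in
\emph{Optimality and Risk: Modern Trends in Mathematical Finance. The Kabanov
Festschrift}, Springer, 2009; arXiv:1002.2487.

\bibitem{Me} R.~C.~Merton, Optimum consumption and portfolio rules in a
continuous-time model, \emph{J. Econom. Theory} 3 (1971), 373--413.

\bibitem{Mo} J.-J.~Moreau, Proximit\'e et dualit\'e dans un espace hilbertien,
\emph{Bull. Soc. Math. France} 93 (1965), 273--299.

\bibitem{Ng} T.~H.~Nguyen, Optimal investment and consumption with downside
risk constraint in jump-diffusion models, arXiv:1604.05584 (2016).

\end{thebibliography}

\end{document}
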